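\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}

\title{The One-Step-Memory Strategy for the Linear-Quadratic
Leader-Follower Game: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats the finite-horizon, discrete-time, linear-quadratic
leader-follower game with linear strategies of one-step memory. State weights
are positive semi-definite and control weights are positive definite. Li, Xu
and Zhang obtained a strategy for this game from a constrained maximum
principle. We derive their three theorems by completing three squares, and we
show that their solvability hypotheses always hold. The leader's optimality is
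proved for the problem used in their derivation, in which the follower's
reaction coefficients are held fixed. Optimality in the full Stackelberg
problem is false, as a two-stage example shows. For the full problem we prove
that the leader's infimum at each given initial state is determined by one
standard Riccati equation. Under a nondegeneracy condition it is attained by
explicit gains, which may depend on the initial state. In general it need not
be attained.
\end{abstract}

\section{Introduction}

Leader-follower games describe decisions taken in a hierarchy, such as those of
a regulator and a firm. The leader commits to a strategy, and the follower
optimizes against it. What the leader can achieve depends strongly on the
information that its strategy may use \cite{BO}.

Under open-loop information, the leader's problem is an optimal control problem
constrained by the follower's optimality system; see \cite{SC1}, and \cite{Yong}
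for the stochastic case. The feedback solution of \cite{SC2} is found instead by
solving one static game per stage, backward in time. Recently, \cite{LMW}
recovered the feedback solution of a stochastic linear-quadratic differential
game as a time-consistent equilibrium. There the follower's Riccati equation is
part of the system that the leader controls.

A strategy with memory can also react to the follower's deviations. Ba\c{s}ar and
Selbuz \cite{BS} used this to enforce the solution of a team problem, modified to
allow for the follower's last move, provided that certain matrix equations are
solvable. Tolwinski \cite{Tol} used threats carried out one stage after a
deviation. Affine incentive strategies were constructed geometrically in
\cite{ZB} and studied for dynamic games in \cite{ZBC}. Li, Xu and Zhang
\cite{LXZ} proposed linear gains with one-step memory that are computed from
Riccati equations alone. Their result consists of a theorem for the follower, a
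theorem for the leader, and a theorem selecting the gains. Their proof, the only
one we know of, sets up two systems of forward and backward difference equations
and solves each by induction, with a long expansion of the follower's co-state.

In this paper we give a short proof. The idea is to keep the leader's current
input as a free variable in the follower's cost-to-go. The previous state enters
only through that input, so memory is handled by a substitution. One completed
square gives the follower's theorem, a second gives the leader's, and a third
gives the gains. No maximum principle is needed, and no Riccati equation of
doubled dimension has to be expanded in blocks. The co-state formulas are
derivatives of the first two identities. Completion of squares and the use of
$(x_k,x_{k-1})$ as a state are, of course, classical.

One point must be stated plainly. The leader's theorem of \cite{LXZ} is derived
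for the problem (3.37)--(3.38) of that paper, with the coefficients treated as
given. We prove it in that sense, in all dimensions and with no extra assumption.
Those coefficients depend on the leader's gains, however, and \emph{the further
claim that the strategy solves the Stackelberg problem is false}. It fails even
for the numerical data of \cite{LXZ}. Theorem~\ref{t4} replaces this claim. It
gives the leader's infimum for each fixed initial state, and optimal gains for
that state under a nondegeneracy condition. Its lower bound follows the idea of
\cite{BS}, and its rank-one gains follow the idea of \cite{ZB}. We add a density
argument, which shows that the bound is the exact infimum without any rank or
solvability condition.

Section 2 formulates the game. Sections 3.1--3.3 contain the short proof, and
Section 3.4 contains the correction. Section 4 gives two counterexamples, and
Section 5 concludes.

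We write $M'$ for the transpose, $|w|$ for the Euclidean norm, and
$|w|_M^2=w'Mw$. Inequalities between symmetric matrices refer to the
semi-definite order.

\section{Problem Statement}

The state $x_k\in\mathbb{R}^n$ evolves by
\begin{equation}\label{sys}
x_{k+1}=Ax_k+B_1u_k+B_2v_k,\qquad 0\le k\le N,
\end{equation}
where $u_k\in\mathbb{R}^{m_1}$ is the follower's input and
$v_k\in\mathbb{R}^{m_2}$ is the leader's. (They are called $u^f_k$ and $u^l_k$ in
\cite{LXZ}.) The costs are
\begin{align}
J^f&=\sum_{k=0}^N\ell(x_k,u_k,v_k)+|x_{N+1}|^2_{P_{N+1}},
&\ell(x,u,v)&=|x|_Q^2+|u|_{R_1}^2+|v|_{R_2}^2,\\
J^l&=\sum_{k=0}^N\bar\ell(x_k,u_k,v_k)+|x_{N+1}|^2_{\bar P_{N+1}},
&\bar\ell(x,u,v)&=|x|_{\bar Q}^2+|u|_{\bar R_1}^2+|v|_{\bar R_2}^2.
\end{align}
As in \cite{LXZ}, we assume throughout that $Q,\bar Q,P_{N+1},\bar P_{N+1}\ge0$
and $R_1,R_2,\bar R_1,\bar R_2>0$. Linear strategies with one-step memory have
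the form
\begin{align}
u_k&=K_kx_k+G_kx_{k-1},\label{ulaw}\\
v_k&=\bar K_kx_k+\bar G_kx_{k-1},\label{vlaw}
\end{align}
with $G_0=0$, $\bar G_0=0$ and the convention $x_{-1}=0$.

\begin{problem}\label{p1}
Choose the gains in \eqref{vlaw} so that $J^l$ is smallest when the follower
answers with a strategy \eqref{ulaw} that minimizes $J^f$.
\end{problem}

\begin{remark}
By Theorem~\ref{t1} below, each choice of leader's gains and of $x_0$ leads to
exactly one trajectory that is optimal for the follower. We call it the
\emph{induced} trajectory. The leader's cost in Problem~\ref{p1} is therefore
well defined.
\end{remark}

\section{Main Result}

Our tool is the identity
\begin{equation}\label{sq}
w'\Gamma w-2w'\Gamma a=|w-a|_\Gamma^2-|a|_\Gamma^2\qquad(\Gamma=\Gamma').
\end{equation}
Theorems \ref{t1}--\ref{t3} are numbered like their counterparts in \cite{LXZ}.

\subsection{Results of the follower}

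Fix any gains in \eqref{vlaw}. Starting from $P_{N+1}$ and $S_{N+1}=T_{N+1}=0$,
define for $k=N,\dots,0$
\begin{equation}\label{coef}
\begin{aligned}
\Gamma^f_k&=R_1+B_1'P_{k+1}B_1,&
Y_k&=P_{k+1}A+S_{k+1}',\\
E_k&=-(\Gamma^f_k)^{-1}B_1'Y_k,&
F_k&=-(\Gamma^f_k)^{-1}B_1'P_{k+1}B_2,\\
\Delta_k&=R_2+B_2'P_{k+1}B_2-F_k'\Gamma^f_kF_k,\quad&
\M^2_k&=B_2'Y_k-F_k'\Gamma^f_kE_k,
\end{aligned}
\end{equation}
and
\begin{equation}\label{ric}
\begin{aligned}
W_k&=Q+A'P_{k+1}A+S_{k+1}A+A'S_{k+1}'+T_{k+1}-E_k'\Gamma^f_kE_k,\\
P_k&=W_k+\bar K_k'\M^2_k+(\M^2_k)'\bar K_k+\bar K_k'\Delta_k\bar K_k,\\
S_k&=\bar G_k'(\Delta_k\bar K_k+\M^2_k),\qquad T_k=\bar G_k'\Delta_k\bar G_k.
\end{aligned}
\end{equation}
These are the Riccati equations (3.20)--(3.26) of \cite{LXZ}, arranged by powers
of $\bar K_k$. The follower's co-state equations, with
$\mu_k:=R_2v_k+B_2'\lambda_k$, are
\begin{align}
&R_1u_k+B_1'\lambda_k=0\quad(0\le k\le N),\qquad
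\lambda_N=P_{N+1}x_{N+1},\label{ca}\\
&\lambda_{k-1}=Qx_k+A'\lambda_k+\bar K_k'\mu_k+\bar G_{k+1}'\mu_{k+1}
\quad(1\le k\le N).\label{cb}
\end{align}
Here and below, $\bar G_{N+1}'\mu_{N+1}$ is read as $0$.

\begin{theorem}\label{t1}
For all leader's gains, the recursion \eqref{coef}--\eqref{ric} is well defined,
with $\Gamma^f_k\ge R_1$ and $\Delta_k\ge R_2$. Among all input sequences, the
follower's unique optimal one is generated by
\begin{equation}\label{react}
u_k=E_kx_k+F_kv_k ,
\end{equation}
that is, by the strategy $u_k=(E_k+F_k\bar K_k)x_k+F_k\bar G_kx_{k-1}$ of the form
\eqref{ulaw}. The optimal cost is $x_0'P_0x_0$. Along the optimal trajectory,
$\lambda_{k-1}=P_kx_k+S_k'x_{k-1}$ solves \eqref{ca}--\eqref{cb}.
\end{theorem}

\begin{proof}
Put
\[
U_k(x,v)=x'W_kx+2v'\M^2_kx+v'\Delta_kv,\qquad
V_k(x,y)=x'P_kx+2y'S_kx+y'T_ky .
\]
The definitions of $P_k,S_k,T_k$ say exactly that
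\begin{equation}\label{sub}
V_k(x,y)=U_k(x,\bar K_kx+\bar G_ky),\qquad 0\le k\le N.
\end{equation}
Suppose that $V_{k+1}\ge0$, which holds for $k=N$. Then $P_{k+1}\ge0$, so
$\Gamma^f_k\ge R_1$ and step $k$ of the recursion is defined. Let $x,u,v$ be
arbitrary and $z=Ax+B_1u+B_2v$. The terms of $\ell(x,u,v)+V_{k+1}(z,x)$ that
contain $u$ are $u'\Gamma^f_ku-2u'\Gamma^f_k(E_kx+F_kv)$. The other terms add up
to $U_k(x,v)+|E_kx+F_kv|^2_{\Gamma^f_k}$. By \eqref{sq},
\begin{equation}\label{id1}
\ell(x,u,v)+V_{k+1}(z,x)=U_k(x,v)+|u-E_kx-F_kv|^2_{\Gamma^f_k}.
\end{equation}
Taking $u=E_kx+F_kv$ gives $U_k(x,v)\ge|v|^2_{R_2}$. Hence $\Delta_k\ge R_2$ and
$V_k\ge0$, and the induction continues.

Now sum \eqref{id1} along any trajectory that obeys \eqref{vlaw}. By \eqref{sub}
the sum telescopes to
\[
J^f=x_0'P_0x_0+\sum_{k=0}^N|u_k-E_kx_k-F_kv_k|^2_{\Gamma^f_k}.
\]
This proves optimality, uniqueness and the cost formula.

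Finally, the stated co-state is $\lambda_{k-1}=\frac12\nabla_xV_k(x_k,x_{k-1})$.
Differentiate \eqref{id1} in $u$, $v$ and $x$ at the optimal $(x_k,u_k,v_k)$, where
the square has zero gradient. This gives
\[
R_1u_k+B_1'\lambda_k=0,\qquad \tfrac12\nabla_vU_k=\mu_k,\qquad
\tfrac12\nabla_xU_k=Qx_k+A'\lambda_k+\tfrac12\nabla_yV_{k+1}.
\]
By \eqref{sub}, $\frac12\nabla_yV_{k+1}=\bar G_{k+1}'\mu_{k+1}$ and
$\lambda_{k-1}=\frac12\nabla_xU_k+\bar K_k'\mu_k$. Thus \eqref{ca} and \eqref{cb}
hold.
\end{proof}

\begin{remark}
Equations (3.26) and (3.28) of \cite{LXZ} print $S$ where $S'$ is needed; the
transpose appears correctly in their (3.27) and (3.59). The additional
multipliers $\beta_k$ of that paper are zero in its solution, and we omit them.
\end{remark}

\subsection{Results of the leader}

Under the rule \eqref{react}, the system becomes
$x_{k+1}=\bar A_kx_k+\bar B_kv_k$, where $\bar A_k=A+B_1E_k$ and
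$\bar B_k=B_2+B_1F_k$. The leader's Riccati equations (3.43)--(3.45) of \cite{LXZ}
read
\begin{equation}\label{lric}
\begin{aligned}
\Gamma^l_k&=\bar R_2+F_k'\bar R_1F_k+\bar B_k'\bar P_{k+1}\bar B_k,\\
\M^l_k&=F_k'\bar R_1E_k+\bar B_k'\bar P_{k+1}\bar A_k,\qquad
L_k=-(\Gamma^l_k)^{-1}\M^l_k,\\
\bar P_k&=\bar Q+E_k'\bar R_1E_k+\bar A_k'\bar P_{k+1}\bar A_k-L_k'\Gamma^l_kL_k .
\end{aligned}
\end{equation}

\begin{theorem}\label{t2}
Let the follower use \eqref{react} with the matrices $E_k,F_k$ held fixed. Then
\eqref{lric} is well defined, with $\Gamma^l_k\ge\bar R_2$ and $\bar P_k\ge0$.
Among all input sequences, the leader's unique optimal one is generated by
$v_k=L_kx_k$, and its cost is $x_0'\bar P_0x_0$. Along the optimal trajectory,
$\lambda^l_{k-1}=\bar P_kx_k$ solves the co-state equations
\[
0=F_k'\bar R_1u_k+\bar R_2v_k+\bar B_k'\lambda^l_k,\qquad
\lambda^l_{k-1}=\bar Qx_k+E_k'\bar R_1u_k+\bar A_k'\lambda^l_k .
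\]
\end{theorem}

\begin{proof}
If $\bar P_{k+1}\ge0$, then $\Gamma^l_k\ge\bar R_2$, and \eqref{sq} applied to $v$
gives
\begin{equation}\label{id2}
\bar\ell(x,E_kx+F_kv,v)+|\bar A_kx+\bar B_kv|^2_{\bar P_{k+1}}
=x'\bar P_kx+|v-L_kx|^2_{\Gamma^l_k}.
\end{equation}
Taking $v=L_kx$ shows that $\bar P_k\ge0$, so the induction continues. Summing
\eqref{id2} gives $J^l=x_0'\bar P_0x_0+\sum_k|v_k-L_kx_k|^2_{\Gamma^l_k}$. The
co-state equations are the derivatives of \eqref{id2} in $v$ and $x$ at
$(x_k,L_kx_k)$.
\end{proof}

\subsection{The determination of $\bar K_k$ and $\bar G_k$}

The selection rule of \cite{LXZ} has two parts. The gain $\bar K_k$ should minimize
$P_k$, the later gains being fixed. The gain $\bar G_k$ should make \eqref{vlaw}
agree with $L_kx_k$ whenever $x_k=\Phi_{k-1}x_{k-1}$, where
\[
\Phi_k=\bar A_k+\bar B_kL_k=A+B_1(E_k+F_kL_k)+B_2L_k .
\]
At $k=0$ there is no memory, so agreement forces $\bar K_0=L_0$, as in Table 3
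of \cite{LXZ}.

\begin{theorem}\label{t3}
Exactly one family of gains obeys this rule. It is given by $\bar K_0=L_0$ and
\begin{equation}\label{gains}
\bar K_k=-\Delta_k^{-1}\M^2_k,\qquad
\bar G_k=(L_k+\Delta_k^{-1}\M^2_k)\Phi_{k-1},\qquad 1\le k\le N,
\end{equation}
and it has $S_k=0$ for all $k$. For every $x_0$, the induced trajectory satisfies
\[
v_k=L_kx_k,\qquad u_k=(E_k+F_kL_k)x_k=-(\Gamma^f_k)^{-1}\M^f_kx_k,
\]
where $\M^f_k=B_1'(Y_k+P_{k+1}B_2L_k)$. Its costs are $J^f=x_0'P_0x_0$ and
$J^l=x_0'\bar P_0x_0$.
\end{theorem}

\begin{proof}
The matrices $W_k,\M^2_k,\Delta_k$ depend only on later gains, and $\Delta_k>0$.
The third square is
\[
P_k=W_k-(\M^2_k)'\Delta_k^{-1}\M^2_k
+(\bar K_k+\Delta_k^{-1}\M^2_k)'\Delta_k(\bar K_k+\Delta_k^{-1}\M^2_k).
\]
So $\bar K_k=-\Delta_k^{-1}\M^2_k$ is the unique minimizer. The second part of the
rule says that $\bar K_k\Phi_{k-1}+\bar G_k=L_k\Phi_{k-1}$, which gives
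\eqref{gains}.

These formulas are not circular. The later gains determine $\bar K_k$, $P_k$,
$L_k$ and $\bar P_k$, and \eqref{ric} gives $S_k=0$ whatever $\bar G_k$ is. The
matrix $\Phi_{k-1}$ depends only on $P_k,S_k,\bar P_k$, so it is known before
$\bar G_k$. One backward pass therefore determines all the gains.

On the induced trajectory, $v_0=L_0x_0$. If $v_{k-1}=L_{k-1}x_{k-1}$, then
\eqref{react} gives $x_k=\Phi_{k-1}x_{k-1}$, and hence $v_k=L_kx_k$. The remaining
assertions follow from Theorems \ref{t1} and \ref{t2}.
\end{proof}

\begin{remark}
This completes the short proof. The strategy \eqref{gains} and the rule
\eqref{react} are best replies to each other. Problem~\ref{p1} asks for more: a
leader who announces other gains also changes $E_k$ and $F_k$ for $k<N$.
Section 4 shows that the leader can profit from doing so.
\end{remark}

\subsection{The value of Problem \ref{p1}}

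The last-stage matrices $E_N,F_N,\Delta_N,\Gamma^l_N,L_N,\bar P_N$ do not depend on
the gains. For $N=0$, Theorem~\ref{t2} therefore solves Problem~\ref{p1}. From now
on let $N\ge1$. We first need a converse to the last part of Theorem~\ref{t1}.

\begin{lemma}\label{l1}
A trajectory of \eqref{sys} that satisfies \eqref{vlaw}, \eqref{ca} and \eqref{cb}
for some $\lambda_0,\dots,\lambda_N$ is the induced trajectory.
\end{lemma}

\begin{proof}
Let $(\delta x,\delta u,\delta v)$ be the change caused by any other input of the
follower. Then $\delta x_0=0$ and
$\delta v_k=\bar K_k\delta x_k+\bar G_k\delta x_{k-1}$. Pairing \eqref{cb} with
$\delta x_k$ and summing gives
\[
\sum_{k=1}^N\lambda_{k-1}'\delta x_k
=\sum_{k=0}^N\big(x_k'Q\delta x_k+\lambda_k'A\delta x_k+\mu_k'\delta v_k\big).
\]
By \eqref{sys} and \eqref{ca},
$\lambda_k'A\delta x_k+\mu_k'\delta v_k
=\lambda_k'\delta x_{k+1}+u_k'R_1\delta u_k+v_k'R_2\delta v_k$. Therefore
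\[
\sum_{k=0}^N\big(x_k'Q\delta x_k+u_k'R_1\delta u_k+v_k'R_2\delta v_k\big)
+x_{N+1}'P_{N+1}\delta x_{N+1}=0 .
\]
So the linear part of the change in $J^f$ vanishes. The quadratic part is
nonnegative.
\end{proof}

Let the columns of $C$ form a basis of the range of $R_1^{-1}B_1'$ (there are no
columns if $B_1=0$). Put $B=[\,B_1C\ \ B_2\,]$ and
$R=\operatorname{diag}(C'\bar R_1C,\bar R_2)>0$. Starting from $\Pi_N=\bar P_N$,
define for $k=N-1,\dots,0$
\begin{equation}\label{pi}
\begin{gathered}
\Omega_k=R+B'\Pi_{k+1}B,\qquad H_k=-\Omega_k^{-1}B'\Pi_{k+1}A,\\
\Pi_k=\bar Q+A'\Pi_{k+1}A-H_k'\Omega_kH_k .
\end{gathered}
\end{equation}
As in Theorem~\ref{t2}, induction gives $\Omega_k>0$ and $\Pi_k\ge0$. The
\emph{target trajectory} from $x_0$ is defined by
\[
u_k=Cw_k,\quad\begin{pmatrix}w_k\\ v_k\end{pmatrix}=H_kx_k\quad(k<N),\qquad
v_N=L_Nx_N,\quad u_N=E_Nx_N+F_Nv_N .
\]

\begin{theorem}\label{t4}
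Fix $x_0$.

{\rm(a)} The infimum of $J^l$ in Problem~\ref{p1} is $x_0'\Pi_0x_0$. A choice of
gains attains it if and only if it induces the target trajectory.

{\rm(b)} The target trajectory satisfies \eqref{ca} for some
$\lambda_0,\dots,\lambda_N$. Suppose that, for one such choice,
\begin{equation}\label{nd}
x_{k-1}\ne0\quad\text{and}\quad\mu_k\ne0,\qquad 1\le k\le N.
\end{equation}
Then the infimum is attained by $\bar K_0=v_0x_0'/|x_0|^2$ and, for
$k=N,\dots,1$,
\begin{equation}\label{true}
\bar K_k=\frac{\mu_k\,(\lambda_{k-1}-Qx_k-A'\lambda_k-\bar G_{k+1}'\mu_{k+1})'}
{|\mu_k|^2},\qquad
\bar G_k=\frac{(v_k-\bar K_kx_k)\,x_{k-1}'}{|x_{k-1}|^2},
\end{equation}
where all vectors are those of the target trajectory.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Call a trajectory of \eqref{sys} from $x_0$ \emph{admissible}
if it satisfies \eqref{ca} for some $\lambda_0,\dots,\lambda_N$. Equivalently,
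$u_k=Cw_k$ for some $w_k$ when $k<N$, and $u_N=E_Nx_N+F_Nv_N$. For such a
trajectory, use \eqref{id2} at $k=N$ and \eqref{sq} at the earlier stages to get
\[
J^l=x_0'\Pi_0x_0
+\sum_{k=0}^{N-1}\left|\begin{pmatrix}w_k\\ v_k\end{pmatrix}-H_kx_k\right|^2_{\Omega_k}
+|v_N-L_Nx_N|^2_{\Gamma^l_N}.
\]
Thus the target is the unique admissible minimizer, and its cost is
$x_0'\Pi_0x_0$. By Theorem~\ref{t1}, every induced trajectory is admissible. It
therefore costs at least $x_0'\Pi_0x_0$, with equality only if it is the target.

\emph{Construction.} Take any admissible trajectory, with multipliers, that
satisfies \eqref{nd}, and define gains from it as in (b). The formula for
$\bar K_k$ in \eqref{true} gives \eqref{cb}. The formulas for $\bar G_k$ and
$\bar K_0$ give \eqref{vlaw}. By Lemma~\ref{l1}, these gains induce the trajectory.
Applied to the target, this proves (b).

\emph{Density.} It remains to show that the lower bound is always the infimum. If
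$x_0=0$, or if $B_1$ and $B_2$ both vanish, then zero gains induce the target.
Otherwise, parametrize the admissible trajectories and their multipliers by the
free vector
\[
\theta=(\lambda_0,\dots,\lambda_{N-1},v_0,\dots,v_N).
\]
All states, inputs and $\mu_k$ are affine in $\theta$. None of the vectors in
\eqref{nd} vanishes identically:
\begin{itemize}
\item $x_0\neq0$;
\item for $1\le k<N$, the coefficients of $\lambda_{k-1}$ and $v_{k-1}$ in $x_k$
are $-B_1R_1^{-1}B_1'$ and $B_2$, which are not both zero;
\item the coefficient of $v_k$ in $\mu_k$ is $R_2>0$ for $k<N$, and $\Delta_N>0$
for $k=N$.
\end{itemize}
Hence \eqref{nd} holds outside a finite union of proper affine subspaces, and so on
a dense set of $\theta$. By the construction above, each such $\theta$ gives an
induced trajectory. Since $J^l$ is continuous in $\theta$, their costs come
arbitrarily close to that of the target.
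\end{proof}

\begin{remark}
The gains \eqref{true} are constant matrices computed before play begins, and in
general they depend on $x_0$. They do not change when $x_0$ and the multipliers are
scaled by a common nonzero factor. For $n=1$, gains obtained from (b) are therefore
optimal for every initial state. For $n>1$ we do not claim that one family of gains
is optimal for all initial states.
\end{remark}

\section{Examples}

\noindent\textbf{Example 1.} Take $N=1$, $x_0=1$ and the scalar data
\[
A=B_1=B_2=R_1=R_2=\bar R_1=\bar R_2=\bar Q=1,\qquad Q=P_2=\bar P_2=0 .
\]
Theorem~\ref{t3} gives $\bar K_1=\bar G_1=P_1=0$, $\bar P_1=1$, $E_0=F_0=0$ and
$\bar K_0=-\frac12$. The leader's cost is $\bar P_0=\frac32$. All the hypotheses of
\cite{LXZ} hold.

Let the leader announce instead $v_0=-\frac13x_0$ and $v_1=x_1-\frac13x_0$. Then
$J^f=\frac19+u_0^2+(\frac13+u_0)^2+u_1^2$, so the follower plays $u_0=-\frac16$ and
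$u_1=0$. Hence $x_1=\frac12$, $v_1=\frac16$, and
\[
J^l=1+\tfrac1{36}+\tfrac19+\tfrac14+\tfrac1{36}=\tfrac{17}{12}<\tfrac32 .
\]
So the gains \eqref{gains} do not solve Problem~\ref{p1}.

In fact, no gains do. The infimum is $\Pi_0=\frac43$, and the target has
$u_0=v_0=-\frac13$ and $u_1=v_1=0$. If the target were induced, then
\eqref{ca}--\eqref{cb} would give $\lambda_1=\mu_1=0$, then $\lambda_0=0$, and
finally $u_0=0$. This is a contradiction.

\medskip
\noindent\textbf{Example 2.} The data of \cite[Section 4]{LXZ} are $N=5$, $x_0=5$,
$A=3$, $B_1=B_2=1$, $Q=2$, $R_1=1$, $R_2=10$, $\bar Q=\bar R_1=1$, $\bar R_2=2$ and
$P_6=\bar P_6=2$. Here $\Pi_5=\frac{11}2$ and $L_5=-\frac34$. For $k\le4$, the
recursion \eqref{pi} and the target satisfy
\[
\Pi_k=1+\frac{18\Pi_{k+1}}{2+3\Pi_{k+1}},\qquad
v_k=-\frac{3\Pi_{k+1}}{2+3\Pi_{k+1}}\,x_k,\qquad
x_{k+1}=\frac{6}{2+3\Pi_{k+1}}\,x_k .
\]
At every stage the target has $x_k\ne0$ and $u_k=2v_k$. So $\lambda_k=-2v_k$ and
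$\mu_k=8v_k\ne0$, and Theorem~\ref{t4}(b) applies. Table 1 lists the optimal gains,
rounded to four decimals.

\begin{center}
\textbf{Table 1}\quad Optimal gains for Example 2\\[4pt]
\renewcommand\arraystretch{1.3}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$k$&0&1&2&3&4&5\\ \hline
$\Pi_k$&6.4369&6.4369&6.4364&6.4300&6.3514&5.5000\\ \hline
$\bar K_k$&$-0.9061$&0.2278&0.2278&0.2272&0.2212&0.1667\\ \hline
$\bar G_k$&0&$-0.3193$&$-0.3193$&$-0.3191$&$-0.3172$&$-0.2973$\\ \hline
\end{tabular}
\end{center}

The optimal cost is $25\Pi_0\approx160.9225$, which is below the value $160.9312$
reported in \cite{LXZ}. The failure can also be seen without that figure. The gains
\eqref{gains} give $u_4\approx-1.8576x_4$ and $v_4\approx-0.8988x_4$, in agreement
with Table 2 of \cite{LXZ}. This is incompatible with $u_4=2v_4$ and $x_4\ne0$, so
those gains do not induce the target.

\section{Conclusion}

The three theorems of \cite{LXZ} follow from three completed squares, under the
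standing sign conditions alone, with the leader's optimality understood against a
fixed reaction rule. The resulting strategy is not in general a Stackelberg
strategy. For each initial state, the leader's infimum over linear strategies with
one-step memory is $x_0'\Pi_0x_0$. The gains \eqref{true} attain it under condition
\eqref{nd}. Without that condition, a minimizer may fail to exist.

\end{document}
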